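# The Worst-Case Rate of Speed Restart for a Weakly Damped Inertial System with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Maulén and Peypouquet proved a linear rate for the speed restart of $\ddot x+\alpha\dot x+\beta\nabla^2f(x)\dot x+\gamma\nabla f(x)=0$. Their result covers convex $\mathcal C^2$ functions on a Hilbert space with an $L$-Lipschitz gradient and a Polyak-Łojasiewicz constant $\mu$. We determine how far it can be improved under weak damping. When $L/\mu\to\infty$ and $\alpha+\beta\mu=o(\mu\sqrt{\gamma/L})$, the best exponent valid for all functions and initial points is asymptotic to an explicit quantity $\Lambda(\alpha,\beta\mu)$, which is about $2.189\,\alpha$ if $\beta=0$. The slow example is a smooth, strongly convex function on $\ell^2$. As a consequence, once $L/\mu$ exceeds a universal constant, speed restart improves the worst-case exponent by at most a universal factor, whatever the three coefficients.

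**Keywords:** Convex optimization; speed restart; Hessian-driven damping; lower bounds.

**MSC2020:** 37N40 · 90C25 · 65K10.

## 1 Introduction

Many inertial algorithms are modeled on a particle that moves in a potential and loses energy through friction. The prototype is Polyak's heavy ball [12]. Alvarez, Attouch, Bolte and Redont [1] added a second dissipative term, driven by the Hessian. With a weight on the gradient, this gives the system

$$\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\gamma\nabla f(x(t))=0, \tag{WIN}$$

studied by Guo, Maulén and Peypouquet [7]. If $\alpha$ and $\beta$ are too small, its solutions oscillate for a long time. One may hope to repair this by resetting the velocity to zero whenever the speed stops growing. We ask how much this gains in the worst case.

#### An illustrative computation

Take $\beta=0$, $\gamma=1$ and a small $\alpha$. For $f(x)=x^2/2$, the first restart comes near time $\pi/2$ and removes almost all the energy.

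Now imagine that the particle, released at $z$, settles into an orbit around the tip of a cone with $\min f=0$. On such an orbit $\|\dot x\|^2=f(x)$, so one third of the energy is kinetic. If the particle could keep this speed in spite of friction, no restart would occur, and we would have $f(x(t))=\frac23(1-\alpha t)f(z)$. Restarting at the least favorable moment, and repeating, would give the exponent

$$\min_{0<t<1/\alpha}\ \frac1t\ln\frac{3}{2(1-\alpha t)}\approx2.189\,\alpha .$$

This computation is only a heuristic, since on a round cone the particle slows down. We prove that a suitable convex function realizes it to any accuracy, and that nothing worse can happen under weak damping.

#### Restarting strategies

Adaptive restarts were introduced by O'Donoghue and Candès [10]. The speed criterion is due to Su, Boyd and Candès [16], who proved linear convergence for the vanishing damping $3/t$. Extensions with Hessian-driven damping appear in [8, 9]. The closest work to ours is [7], which treats (WIN). The exponent produced by its proof is $O(\alpha^2)$ as $\alpha\to0$ with the other data fixed, even if $\beta>0$, and no lower bound is given there.

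Some limitations of restarting are known. Bao, Chen, Li and Sun [4] show that the *gradient* restart may never occur under vanishing damping, a setting where the speed restart always occurs. For the frictionless system, the lack of a bound on the restart time is discussed in [14], in connection with [18]. Without restart, the exponent $2\alpha/3$ for the underdamped heavy ball is due to Aujol, Dossal and Rondepierre [2]; see also [11].

#### Our contribution

We find the worst-case exponent of the restarted system, including its leading constant, for weak damping and large condition number (Theorem 2.1). The function class is that of [7]. The main step is an example in which the speed keeps increasing for a time of order $1/(\alpha+\beta\mu)$, cycle after cycle. A matching guarantee replaces the order $\alpha^2$ by $\alpha+\beta\mu$. For arbitrary coefficients and large condition number, we deduce that restarting gains at most a constant factor in the worst case (Corollary 2.2).

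As in [7], rates are uniform in the initial point and the dimension is unrestricted. We make no claim about sharpness in a fixed finite dimension, the asymptotic rate of a single trajectory, or discrete algorithms.

Section 2 states the results and derives them from three propositions. Section 3 bounds the decrease of the function between restarts. Section 4 constructs the slow trajectories.

## 2 The Worst-Case Exponent

For $0<\mu\le L$, let $\mathcal F_{\mu,L}$ consist of the convex $\mathcal C^2$ functions on real Hilbert spaces that attain their minimum $f^*$, have an $L$-Lipschitz gradient, and satisfy

$$2\mu(f(z)-f^*)\le\|\nabla f(z)\|^2\quad\text{for all }z. \tag{2.1}$$

Let $\alpha,\beta\ge0$ and $\gamma>0$, with $a:=\alpha+\beta\mu>0$. Denote by $x_z$ the solution of (WIN) that starts at rest at $z$, and set

$$T(z)=\inf\Big\{t>0:\ \tfrac{d}{dt}\|\dot x_z(t)\|^2\le0\Big\}.$$

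The restarted trajectory $\mathbf x_z$ follows $x_z$ until time $T(z)$, starts again at rest from the point reached, and so on. If a restart occurs at a minimizer, the trajectory stays there.

Let $K_{\rm sr}$ be the supremum of the numbers $K$ for which some constant $C$ gives

$$f(\mathbf x_z(t))-f^*\le Ce^{-Kt}(f(z)-f^*)\quad\text{for all }f\in\mathcal F_{\mu,L},\ \text{all }z,\ \text{and all }t\ge0 .$$

Define $K_0$ in the same way, with $x_z$ in place of $\mathbf x_z$.

For $\alpha,b\ge0$, not both zero, put

$$M(u)=\max\Big\{2u,\frac1{2u}\Big\},\qquad \Theta(q)=\int_q^1\frac{du}{\alpha+bM(u)},\qquad \Lambda(\alpha,b)=\min_{0<q<1}\frac{\ln\frac3{2q}}{\Theta(q)}. \tag{2.2}$$

The quotient tends to infinity at both endpoints, so the minimum exists. The function $\Lambda$ is positively homogeneous and nondecreasing in each variable. It is continuous, because the reciprocal of the quotient extends continuously to $q\in[0,1]$, jointly with the parameters.

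The value $\Lambda(1,0)\approx2.189$ is the root larger than $1$ of $\lambda=1+\ln(3\lambda/2)$, and $\Lambda(0,1)\approx3.03$. Using $M\ge1$ on one side, and Jensen's inequality at $q=1/2$ on the other, we get

$$2.18\,(\alpha+b)\le\Lambda(\alpha,b)\le2.2\,\alpha+3.3\,b .$$

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and $\kappa\ge1$, depending only on $\varepsilon$, such that the following holds with $\Lambda=\Lambda(\alpha,\beta\mu)$.*

*(i) If $a\le\delta\sqrt{\gamma\mu}$, there are a strongly convex $\mathcal C^\infty$ function $f\in\mathcal F_{\mu,\kappa\mu}$ on $\ell^2$, a time $T>0$, and points $z_n\notin\operatorname{argmin}f$ such that*

$$f(\mathbf x_{z_n}(nT))-f^*\ge e^{-(1+\varepsilon)\Lambda nT}(f(z_n)-f^*)\quad\text{for all }n\ge1 .$$

*(ii) If $a\le\delta\mu\sqrt{\gamma/L}$, then every $f\in\mathcal F_{\mu,L}$ satisfies*

$$f(\mathbf x_z(t))-f^*\le2e^{-(1-\varepsilon)\Lambda t}(f(z)-f^*)\quad\text{for all }z\text{ and }t\ge0 .$$

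*In particular, $|K_{\rm sr}/\Lambda-1|\le\varepsilon$ whenever $L\ge\kappa\mu$ and $a\le\delta\mu\sqrt{\gamma/L}$.*

*Proof.* By rescaling time and multiplying $f$ by a constant, we can give $\gamma$ and $\mu$ any positive values. This multiplies $\alpha$, $\beta\mu$, $\sqrt{\gamma\mu}$ and all exponents by a common factor, and preserves $L/\mu$.

(i) Take $\gamma=1$ and $\mu=1-\varepsilon/4$. Proposition 4.5, applied with $\varepsilon/4$, provides smooth functions $f_n$ on Euclidean spaces, with positive Hessian bounds that depend only on $\varepsilon$. Each satisfies (2.1) and is a quadratic form near its minimizer $0$. Each has a restarted trajectory that retains, at time $nT$, at least the fraction $\exp(-(1+\varepsilon/4)\Lambda(\alpha,\beta)nT)$ of its initial value. Moreover,

$$(1+\varepsilon/4)\Lambda(\alpha,\beta)\le\frac{1+\varepsilon/4}{\mu}\Lambda(\alpha,\beta\mu)\le(1+\varepsilon)\Lambda .$$

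Replace $f_n$ by $c_n^2f_n(\cdot/c_n)$, with $c_n$ so large that this function is quadratic on the ball of radius $n$. On the Hilbert sum of the domains, set $f(x)=\sum_nf_n(x_n)$. On each bounded set all but finitely many terms are quadratic, so $f$ is $\mathcal C^\infty$. It inherits the Hessian bounds and (2.1), and each summand space is invariant under the dynamics.

(ii) Take $\gamma=\mu=1$ and $\tau=1/(10\sqrt L)$. By Lemma 3.2, every complete cycle lasts at least $\tau$. Multiply the estimates of Proposition 3.4 over successive cycles. A last, incomplete cycle shorter than $\tau$ costs at most a factor $e^{\Lambda\tau}\le2$. ∎

**Corollary 2.2.** *There are universal constants $\kappa_0$ and $C_0$ such that $K_{\rm sr}\le C_0K_0$ for all $\alpha,\beta,\gamma$ as above, provided $L\ge\kappa_0\mu$.*

*Proof.* Take $\gamma=\mu=1$, and let $\delta$ and $\kappa_0$ correspond to $\varepsilon=1/2$. If $a\le\delta$, Theorem 2.1(i) gives $K_{\rm sr}\le5a$. For $f(x)=x^2/2$, an increasing speed forces $a|\dot x|\le|x|$, so $K_{\rm sr}\le2/a$ for every $a$. Finally, Proposition 3.5 gives $K_0\ge a/(5(1+a)^2)$. ∎

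For $\beta=0$, the second part of Proposition 3.5 makes this explicit. As $\alpha/\sqrt{\gamma\mu}\to0$ and $L/\mu\to\infty$, the upper limit of $K_{\rm sr}/K_0$ is at most $\frac32\Lambda(1,0)<3.29$.

## 3 Decrease of the Function between Restarts

In this section $\gamma=\mu=1$, $f\in\mathcal F_{1,L}$ and $f^*=0$, so that $a=\alpha+\beta$. We fix $z\notin\operatorname{argmin}f$ and place the origin at its projection onto $\operatorname{argmin}f$. We write $x=x_z$, $v=\dot x$ and $g=\nabla f(x)$.

### 3.1 Preliminary estimates

For $\mathcal C^2$ functions, (2.1) restricts the shape of the solution set; see Rebjock and Boumal [13]. We need the following convex version of this fact.

**Lemma 3.1.** *Along the solution,*

$$\tfrac12\|x\|^2\le f(x)\le\langle g,x\rangle,\qquad 2f(x)\le\|g\|^2\le2Lf(x). \tag{3.1}$$

*Proof.* Only the first inequality is not standard. Let $S=\operatorname{argmin}f$. Inequality (2.1) implies $f\ge\frac12\operatorname{dist}(\cdot,S)^2$ [5, Theorem 5].

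Let $p$ be the projection of a point $y$ onto $S$, and let $d\in S-p$. Since $\nabla f$ vanishes on $[p,p+d]$, we have $\nabla^2f(p)d=0$. Hence $f(p-td)=o(t^2)$, and

$$0\le-t\langle y-p,d\rangle\le\|y-p\|\operatorname{dist}(p-td,S)=o(t)\quad\text{as }t\downarrow0 .$$

Thus $y-p\perp S-S$. Taking $y$ in the affine hull of $S$ shows that $S$ is affine. By convexity, all gradients of $f$ are then orthogonal to $S-S$. The projection of $x(t)$ onto $S$ therefore stays at the origin. ∎

Fix a point $y$. Set $h=\frac12\|x-y\|^2$ and $B=f(y)-f(x)-\langle g,y-x\rangle$, so that $0\le B\le Lh$. Differentiation gives

$$\frac d{dt}\Big[f(x)+\tfrac12\|v\|^2\Big]\le0, \tag{3.2}$$

$$\frac d{dt}\Big[(1+\alpha\beta)f(x)+\tfrac12\|v+\beta g\|^2\Big]=-\alpha\|v\|^2-\beta\|g\|^2, \tag{3.3}$$

$$\frac d{dt}\big[\dot h+\alpha h+\beta B\big]=\|v\|^2-\langle g,x-y\rangle. \tag{3.4}$$

By (3.2), $f(x)$ is nonincreasing up to time $T(z)$. The energy in (3.3) comes from [1]. Equation (3.4) is a virial identity. Its frictionless form, with the resulting factor $2/3$, is used in [19].

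### 3.2 Short cycles

**Lemma 3.2.** *Suppose $a\sqrt L\le1$, and let $\tau=1/(10\sqrt L)$. Then $T(z)>\tau$, and*

$$f(x(t))\le\Big(1-\frac16\min\Big\{1,\frac t{44\sqrt L}\Big\}\Big)f(z)\quad\text{for }\tau\le t\le T(z).$$

*Proof.* We have $\alpha+\beta L\le\sqrt L$. Let $N=\max_{[0,\tau]}\|\ddot x\|$. On $[0,\tau]$, the equation gives

$$\|\ddot x+\nabla f(z)\|\le N(\sqrt L\tau+L\tau^2/2)\le N/9 .$$

So $N\le\frac98\|\nabla f(z)\|$, and both $\ddot x(t)$ and $v(t)/t$ lie within $\frac18\|\nabla f(z)\|$ of $-\nabla f(z)$. Their inner product is positive, whence $T(z)>\tau$.

Let $\Delta=f(z)-f(x(t))$ and $y=(1-\theta)z$, with $\theta\in[0,1]$. Then $f(y)\le(1-\theta)f(z)$ and $h(0)\le\theta^2f(z)$. By (3.2) and convexity, the right-hand side of (3.4) is at most $3\Delta-\theta f(z)$ on $[0,t]$. Two integrations give

$$0\le h(t)\le(1+\sqrt Lt)\theta^2f(z)+\tfrac12t^2\big(3\Delta-\theta f(z)\big).$$

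Since $1+\sqrt Lt\le11\sqrt Lt$, the choice $\theta=\min\{1,t/(44\sqrt L)\}$ yields $\Delta\ge\theta f(z)/6$. ∎

### 3.3 Long cycles

On the time scale $1/a$, the identities above reduce to a scalar differential inequality.

**Lemma 3.3.** *Consider a sequence of problems with $a_n\sqrt{L_n}\to0$ and $(\alpha_n,\beta_n)/a_n\to(\bar\alpha,\bar\beta)$. Let $0\le s_n<t_n\le T(z_n)$, and suppose that*

$$a_n(t_n-s_n)\to\bar\sigma\in(0,\infty),\qquad \frac{f_n(x_n(t_n))}{f_n(x_n(s_n))}\to Q>0 .$$

*Then $\bar\sigma\le1$. If $s_n=0$ for all $n$, then also $Q\le\exp(-\Lambda(\bar\alpha,\bar\beta)\bar\sigma)$.*

*Proof.* After a dilation, $f_n(x_n(s_n))=1$. Regard $F_n=f_n(x_n)$, $V_n=\|v_n\|^2$ and $P_n=\langle g_n,x_n\rangle$ as functions of $\sigma=a_n(t-s_n)$. The first is nonincreasing and the second is nondecreasing. By Helly's theorem, we may assume that $F_n\to F$ and $V_n\to V$ pointwise on $(0,\bar\sigma)$, with $F\ge Q$ and $V$ possibly infinite. Put $F_0=F(0^+)$.

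With $y=0$, identity (3.4) reads

$$V_n-P_n=(a_n^2h)''+\big(a_n(\alpha_nh+\beta_nB)\big)' .$$

Both expressions being differentiated are bounded by $a_n^2L_n$. Thus $V_n-P_n\to0$ in the sense of distributions. Since $P_n\ge F_n$, testing against a bump supported to the left of $\sigma$ gives $V(\sigma)\ge F(\sigma)$. By monotonicity, $V\ge F_0$.

In (3.3), expand

$$\tfrac12\|v_n+\beta_ng_n\|^2=\tfrac12V_n+\beta_na_nF_n'+\tfrac12\beta_n^2\|g_n\|^2 .$$

The last two terms tend to zero as distributions, and $V_n'\ge0$. Hence

$$-F_n'\ge\frac{\alpha_n}{a_n}V_n+\frac{\beta_n}{a_n}\|g_n\|^2+o(1).$$

By (3.1), we have $\|g_n\|^2\ge2F_n$, and also $\|g_n\|^2\ge2\lambda P_n-2\lambda^2F_n$ for each $\lambda\ge0$. Fatou's lemma gives

$$-F'\ge\bar\alpha F_0+2\bar\beta F,\qquad -F'\ge\bar\alpha F_0+2\bar\beta(\lambda F_0-\lambda^2F).$$

These inequalities between measures also hold almost everywhere for the pointwise derivative, simultaneously for all rational $\lambda\geq 0$. Optimizing in $\lambda$, we find that $G=F/F_0$ satisfies

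$$-G'\ge\bar\alpha+\bar\beta M(G)\quad\text{almost everywhere.}$$

Define $\Theta$ by (2.2) with the parameters $(\bar\alpha,\bar\beta)$. The function $\Theta(G)$ is nondecreasing, with derivative at least $1$ almost everywhere. With $q=G(\bar\sigma^-)$, we obtain $\bar\sigma\le\Theta(q)\le1$.

If $s_n=0$, then (3.2) gives $F+V/2\le1$, so $F_0\le2/3$. Therefore

$$Q\le\tfrac23q\le\exp\big(-\Lambda(\bar\alpha,\bar\beta)\Theta(q)\big)\le\exp\big(-\Lambda(\bar\alpha,\bar\beta)\bar\sigma\big).\qquad∎$$

**Proposition 3.4.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, if $a\sqrt L\le\delta$, then*

$$f(x(t))\le e^{-(1-\varepsilon)\Lambda(\alpha,\beta)t}f(z)\quad\text{for }\tau\le t\le T(z).$$

*Proof.* Recall that $\Lambda\le4a$. If $at\le1/24$ and $\delta\le1/1056$, Lemma 3.2 gives $f(x(t))\le(1-4at)f(z)$, which suffices.

For $1/24\le at\le3$, a sequence of counterexamples with $\delta\to0$ would contradict Lemma 3.3 and the continuity of $\Lambda$.

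For small $\delta$, the first assertion of that lemma also gives $f(x(s+2/a))\le e^{-8}f(x(s))$ whenever $s+2/a\le T(z)$. Iterating this inequality covers $at>3$. ∎

### 3.4 The system without restart

**Proposition 3.5.** *We have $K_0\ge a/(5(1+a)^2)$. If $\beta=0$, then $K_0\ge\frac23\alpha/(1+\alpha+\alpha^2)$.*

*Proof.* Let $\mathcal E$ and $\mathcal W$ be the brackets in (3.3) and (3.4), with $y=0$. Then $\mathcal W=\langle v+\beta g,x\rangle+\alpha h-\beta f(x)$. With $k=a/(1+a)^2$, the inequalities (3.1) give

$$|\mathcal W|\le(1+a)\mathcal E,\qquad k\mathcal E\le kf(x)+k\|v\|^2+\beta\|g\|^2,\qquad \langle g,x\rangle\le\|g\|^2 .$$

For any constant $c$,

$$-\frac d{dt}(\mathcal E+c\mathcal W)=(\alpha-c)\|v\|^2+\beta\|g\|^2+c\langle g,x\rangle .$$

Take $c=k/4$ if $\alpha\ge\beta$, and $c=-k/4$ otherwise. Since $k\le2\max\{\alpha,\beta\}$, the right-hand side is at least $k\mathcal E/4$ in both cases. Also $|c\mathcal W|\le\mathcal E/4$ and $\mathcal E(0)\le(1+\alpha\beta+\beta^2L)f(z)$. This gives $K_0\ge k/5$.

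If $\beta=0$, take $c=2\alpha/3$. The right-hand side is then at least $c\mathcal E$, and $\mathcal E+c\mathcal W\le(1+\alpha+\alpha^2)\mathcal E$. Completing the square, with $c\le\alpha$, shows that $\mathcal E+c\mathcal W\ge f(x)$. ∎

## 4 Construction of Slow Trajectories

In this section $\gamma=1$ and $a=\al{}\!\!\alpha+\beta$. We first prescribe a trajectory and then fit a convex function to it, as is done for cycles of the heavy ball method in [6].

A *path* is a continuous, piecewise smooth triple $(x_t,g_t,\phi_t)$ with $\dot\phi=\langle g,\dot x\rangle$. Its entries are the intended position, gradient and function value. We write

$$\ell_s(y)=\phi_s+\langle g_s,y-x_s\rangle,\qquad D(s,t)=\phi_t-\ell_s(x_t).$$

Convexity requires $D\ge0$.

### 4.1 A helix that never returns

Let $\mathcal G=\ell^2(\mathbb Z;\mathbb C)$, regarded as a real Hilbert space. The following curve is almost a circle, but drifts into new coordinates.

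**Lemma 4.1.** *Given $\eta\in(0,1)$, there is a smooth curve $\Gamma:\mathbb R\to\mathcal G$ with $\|\Gamma\|=\|\Gamma'\|=1$ and $1\le\|\Gamma''\|^2\le1+\eta$, such that:*

*(i) Translating the parameter by a certain period amounts to applying a linear isometry. Each coordinate of $\Gamma$ is supported in an interval of fixed length, and finitely many are nonzero on any bounded interval.*

*(ii) For some $c>0$, $\ \langle\Gamma''(s),\Gamma(t)-\Gamma(s)\rangle\ge c\min\{1,|t-s|^2\}$. The left-hand side equals $1$ when $|t-s|$ is large.*

*(iii) For each small $\theta_0>0$, there is a smooth unit-speed curve $\tilde\Gamma$ on $(-\infty,0]$ that equals $\Gamma$ up to $-\theta_0$, is straight near $0$, and satisfies $\|\tilde\Gamma''\|\le2$. For this curve, the left-hand side of (ii) is always nonnegative, and (ii) holds, with a smaller $c$, when $s\le-\theta_0$.*

*Proof.* Let $\psi(s)=\exp(-1/(4-s^2))$ on $(-2,2)$, extended by zero. Normalize the vectors $(\psi(s-j))_{j\in\mathbb Z}$ to unit length. The resulting curve is an injective immersion, because the ratio of two consecutive nonzero coordinates has a positive derivative. Let $b$ be its parametrization by arclength. By periodicity, $\|b(t)-b(s)\|\ge c\min\{1,|t-s|\}$.

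For a small $\nu>0$, set $\varpi=\sqrt{1-\nu^2}$ and $\Gamma(\theta)=e^{i\varpi\theta}b(\nu\theta)$. Then $\|\Gamma\|=\|\Gamma'\|=1$, and

$$\Gamma''+\Gamma=e^{i\varpi\theta}\big(2i\varpi\nu\,b'+\nu^2(b''+b)\big).$$

This vector is orthogonal to $\Gamma$, which gives the bounds on $\|\Gamma''\|$. Property (i) is clear.

Put $\Delta=\|\Gamma(t)-\Gamma(s)\|$. As $b$ has nonnegative entries, both $\|b(\nu t)-b(\nu s)\|$ and $|\sin\varpi(t-s)|$ are at most $\Delta$. Moreover, $b'\perp b$, and $b''+b$ is orthogonal to $b$ and $b'$. It follows that

$$\langle\Gamma''(s),\Gamma(t)-\Gamma(s)\rangle=\tfrac12\Delta^2+\langle\Gamma''(s)+\Gamma(s),\Gamma(t)\rangle\ge\big(\tfrac12-2\nu-C\nu^2\big)\Delta^2 .$$

This proves the inequality in (ii). The value $1$ follows from disjointness of supports.

For (iii), set $\tilde\Gamma'=\Gamma'\circ\vartheta$, where $\vartheta$ is the identity up to $-\theta_0$, is constant near $0$, and satisfies $0\le\vartheta'\le1$. The quantity to be estimated is

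$$\vartheta'(s)\int_s^t\langle\Gamma''(\vartheta(s)),\Gamma'(\vartheta(r))\rangle\,dr .$$

There is $h_1>0$, independent of $\theta_0$, such that the integral is at least $\frac12\int_s^t(\vartheta(r)-\vartheta(s))\,dr$ when $|t-s|\le h_1$. When $|t-s|\ge h_1$, it differs from the left-hand side of (ii) by $O(\theta_0)$. Both claims follow. ∎

### 4.2 Passing through a restart

For the moment there is no damping. We first design a start from rest that converts only about one third of the function value into kinetic energy. The motion has a slow scalar component $y$ and a fast rotation of speed $u$. At points far from the current turn, the rotation lowers $\ell_s$ by $u_s^2$, which motivates the definition of $\bar\ell_s$ below.

**Lemma 4.2.** *Let $\eta\in(0,1)$. There are $0<t_0<t_1$ and smooth functions $y,u:[0,\infty)\to[0,\infty)$, with $\max y$ as small as desired, such that the quantities*

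$$E=\tfrac12(\dot y^2+u^2),\qquad \phi=\tfrac32-\eta-E,\qquad \bar\ell_s(Y)=\phi_s-u_s^2-\ddot y_s(Y-y_s)$$

*have the following properties.*

*(i) $E$ is nondecreasing. We have $u_t=0$ exactly when $t\le t_0$, and $(y_t,u_t)=(0,1)$ for $t\ge t_1$.*

*(ii) $\dot y_0=0$, and $\ddot y=-W'(y)$ on $[0,t_0]$, for a smooth function $W$ with $W',W''>0$.*

*(iii) $\bar\ell_s(0)<0$ for all $s$, and $\bar\ell_s(y_t)<\phi_t$ unless $s=t\le t_0$.*

*Proof.* The change $(y_t,u_t)\mapsto(cy_{t/c},u_{t/c})$ makes $y$ small. We may also multiply $y$ and $u$ by a constant. So it suffices to reach any final energy $\bar E$, with $\phi=(3-2\eta)\bar E-E$.

Let $\nu=\eta/24$. Choose a smooth nondecreasing function $U$ on $[0,\infty)$, vanishing exactly on $[0,1]$, such that $\lambda:=1-UU'$ satisfies

$$\lambda\ge\nu,\qquad \lambda=\nu\ \text{ for large arguments},\qquad U^2>\lambda-1-\ln\lambda\ \text{ wherever }U>0 .$$

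To obtain the last condition, keep $U'\le\frac12$ and $UU'\le\frac12$ until $U^2>\ln(1/\nu)$. Until then, $\lambda-1-\ln\lambda\le(UU')^2\le U^2/4$. Afterwards the condition is automatic.

Let $N$ be large. Solve $\ddot p=\lambda(\ln p)/p$ from rest at $p=1$, until $p=e^N$. During this first stage,

$$\dot p^2=2\ln p-U(\ln p)^2\le4\nu N .$$

Then brake smoothly, keeping $\dot p\geq 0$, so that $p$ comes to rest at $2e^N$ in finite time. Smoothing a uniform deceleration achieves this with $\dot p^2\le8\nu N$ and $|\ddot p|\le8\nu Ne^{-N}$. Set

$$y=2e^N-p,\qquad E=\ln p,\qquad u=(2E-\dot p^2)^{1/2},\qquad \bar E=N+\ln2 .$$

Properties (i) and (ii) hold, with $W(y)=-\ln(2e^N-y)$. Furthermore,

$$\bar\ell_s(Y)=3(\bar E-E_s)-2\eta\bar E+\dot p_s^2+\ddot p_s(Y-y_s).$$

After the first stage, this is at most $3-\eta N<0$ for all $Y\in[0,2e^N]$, whereas $\phi>0$. During the first stage,

$$\bar\ell_s(0)\le3(\bar E-E_s)-\nu\big(e^{\bar E-E_s}-1\big)-\eta N,$$

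which is negative for large $N$. With $X=p_t/p_s$, and with $U$ and $\lambda$ evaluated at $E_s$, we also have

$$\phi_t-\bar\ell_s(y_t)=U^2+\lambda(X-1)-\ln X\ge U^2+1-\lambda+\ln\lambda .$$

This is positive if $U>0$. If $U=0$, the middle expression is $X-1-\ln X$, which vanishes only for $t=s$. ∎

We next join two helices through a restart. We call the resulting path the *junction*.

**Lemma 4.3.** *Let $q\in(0,1)$, $\rho^2=2q/3$ and $0<\eta<1-q$. There is a path $(X,-\ddot X,\phi)$ on $\mathbb R$, with $X$ in $\mathcal G\oplus\mathbb R\oplus\mathcal G$ and $\sup\|X\|$ as small as desired, that is smooth up to $0$ from either side and satisfies the following.*

*(i) For $t\le-t_1$, $X$ runs along a dilate of $\Gamma$ in the first factor, with speed $1$ and $\phi=q$. For $t\ge t_1$, it does so in the last factor, with speed $\rho$ and $\phi=\rho^2(1-\eta)$. The middle component vanishes for $|t|\ge t_1$, the last one vanishes for $t\le0$, and the first one is constant for $t\ge0$.*

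*(ii) $E=\frac12\|\dot X\|^2$ is nondecreasing on each side of $0$. Moreover, $\dot E(0^-)=0>\ddot E(0^-)$ and $\dot X(0^+)=0\ne\ddot X(0)$.*

*(iii) Near $t=0$, $X$ lies in a plane and $\ddot X=-\nabla P(X)$. Here $P$ is the sum of a smooth function on that plane, with positive definite Hessian, and half the squared distance to the plane.*

*(iv) $D(s,t)>0$ for $s\ne t$, and $\partial_t^2D(s,s)>0$ for $s\ne0$. Also, $\sup\{\ell_s(X_t):|t-s|\ge2t_1\}<0$.*

*Proof. Step 1: definition.* Multiply $y,u$ from Lemma 4.2 by $\rho$, and $E,\phi$ by $\rho^2$, rescaling $W$ accordingly. For $t<0$, let $y_t=y_{-t}$. There, choose a smooth nondecreasing $E$ with

$$E=\tfrac12\ \text{ for }t\le-t_1,\qquad E(0^-)=\tfrac12+\eta\rho^2,\qquad \dot E(0^-)=0>\ddot E(0^-),$$

and put $u=(2E-\dot y^2)^{1/2}>0$ and $\phi=q+\frac12-E$. Then $\phi$ is continuous at $0$.

Define $\bar\ell_s$ for all $s$ by the formula of Lemma 4.2. For $s,t>0$, we have

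$$\bar\ell_s-\bar\ell_{-s}\ge1-q-\eta\rho^2>0,\qquad \phi_{-t}>\phi_t .$$

Hence Lemma 4.2(iii) extends to all real $s,t$, the only exception being $s=t\in[0,t_0]$.

For $t\ge0$, write $u=\chi\hat u$, where $\hat u>0$ is smooth and $\chi=1$ shortly after $t_0$. For a large $\omega$, define

$$X_t=\begin{cases}\Big(\omega^{-1}\tilde\Gamma\big(\omega\int_0^tu\big),\ y_t,\ 0\Big),&t\le0,\\[4pt] \Big(\omega^{-1}\tilde\Gamma(0),\ y_t,\ \omega^{-1}\chi_t\,\Gamma\big(\omega\int_0^t\hat u\big)\Big),&t\ge0.\end{cases}$$

Its kinetic energy is $E+\dot\chi^2/(2\omega^2)$. The extra term is supported in a compact interval where $\dot E>0$, and tends to zero with all its derivatives. We add it to $E$ and subtract it from $\phi$. Properties (i) and (ii) follow.

Near $0^-$, the first component moves on a line with speed $u$. Its potential $-u^2/2$, as a function of arclength, has first derivative $-\dot u(0^-)=0$ and second derivative $-\ddot u(0^-)/u(0^-)>0$ at the endpoint. Extending it smoothly and adding $W$ gives (iii).

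*Step 2: nearby times.* Let $\xi=X-(0,y,0)$, $h=|t-s|$ and $d=\min\{1,\omega h\}$. We consider $h\le h_0$. The ratio $h/d=\max\{h,1/\omega\}$ is then small if $h_0$ is small and $\omega$ is large. For $s,t$ on the same side of $0$, Taylor's formula gives

$$D(s,t)=\int_s^t(t-r)(\ddot y_s\ddot y_r-\ddot E_r)\,dr+R,\qquad R=\langle\ddot\xi_s,\ \xi_t-\xi_s-(t-s)\dot\xi_s\rangle. \tag{4.1}$$

The integral is $O(h^2)$, uniformly in $\omega$.

Suppose first that $s,t\le0$. Then $\ddot\xi_s=\omega u_s^2\tilde\Gamma''+\dot u_s\tilde\Gamma'$, and the second factor in $R$ is $O(hd)$. If the phase $\omega\int_0^su$ is at most $-\theta_0$, Lemma 4.1(iii) gives $R\ge cd^2-Chd$, which dominates every $O(h^2)$ term. Otherwise $|\dot u_s|\le C\theta_0/\omega$, so $R\ge-C\theta_0h^2$, with $C$ independent of $\theta_0$.

To finish this case, note that on $[-t_0,t_0]$ the motion separates:

$$D(s,t)=\big[W(y_t)-W(y_s)-W'(y_s)(y_t-y_s)\big]+D_\xi\big(\min\{s,0\},\min\{t,0\}\big),$$

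where $D_\xi(s,t)=R-\frac12\int_s^t(t-r)\frac{d^2}{dr^2}(u_r^2)\,dr$. The second derivative of $u^2$ is negative at $0^-$. Fixing $\theta_0$ small, we obtain $D_\xi\ge ch^2$ in both situations above. This settles $s,t\le0$. It also settles pairs on opposite sides of $0$, and pairs in $[0,t_0]$.

Suppose now that $s,t\ge0$. Write the last component of $X$ as $\chi Z$, and put $b_s=\chi_s+|\dot\chi_s|+1/\omega$. Then $\ddot\xi_s=\omega\chi_s\hat u_s^2\Gamma''+O(b_s)$. The second factor in $R$ equals

$$\chi_s\big[Z_t-Z_s-(t-s)\dot Z_s\big]+\dot\chi_s(t-s)(Z_t-Z_s)+O(h^2/\omega).$$

The bracket is $O(hd)$, and $Z_t-Z_s=O(d/\omega)$. By Lemma 4.1(ii),

$$R\ge c\chi_s^2d^2-Cb_s\chi_shd-Cb_sh^2\ge\tfrac c2\chi_s^2d^2-C'b_sh^2 .$$

For $s$ in a small fixed neighborhood of $t_0$, $b_s$ is small. There the integral in (4.1) dominates the error, since $\ddot y^2-\ddot E=W''\dot y^2>0$ at $t_0$. For later $s$, $\chi_s$ is bounded below and the term in $d^2$ dominates. In both cases $D\ge ch^2$.

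*Step 3: distant times.* Fix $h_0$ and let $\omega\to\infty$. Uniformly for $|t-s|\ge h_0$, Lemma 4.1 gives

$$\langle\ddot\xi_s,\xi_t-\xi_s\rangle=u_s^2+o(1),$$

except when $-C/\omega\le s\le0$. For these exceptional $s$, the product is at least $-o(1)$. Thus $\ell_s(X_t)\le\bar\ell_s(y_t)+o(1)$, where for exceptional $s$ we use $\bar\ell_0$, for which $u=0$.

All slow quantities are constant on each side outside $[-t_1,t_1]$. Step 1 and compactness therefore give $D>0$ for large $\omega$. If $|t-s|\ge2t_1$, then $y_t=0$ or $\ddot y_s=0$. Hence $\bar\ell_s(y_t)=\bar\ell_s(0)$, which is uniformly negative. ∎

### 4.3 Adding the damping

If $w$ is any smooth curve, then

$$x=w+\beta\dot w,\qquad g=-\ddot w-\alpha\dot w \tag{4.2}$$

satisfy $\ddot x+\alpha\dot x+\beta\dot g+g=0$. Conversely, if $\alpha\beta\ne1$, every smooth solution of this equation comes from $w=x-\beta(\dot x+\beta g)/(1-\alpha\beta)$. This is a variant of the first-order reformulation in [1]. It lets us patch solutions together with cutoff functions.

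**Proposition 4.4.** *For every $\varepsilon>0$ there are $\delta,m>0$ with the following property. If $0<a\le\delta$, there are $T>0$, $\rho\in(0,1)$ and a path on $\mathbb R$, spanning a finite-dimensional space on each bounded interval, such that:*

*(a) On each interval $[kT,(k+1)T]$, the path is smooth, starts at rest, and solves $\ddot x+\alpha\dot x+\beta\dot g+g=0$. The derivative of $\|\dot x\|^2$ is positive in the interior and vanishes at the right endpoint.*

*(b) $\phi_{t+T}=\rho^2\phi_t>0$, and $\rho^2\ge\exp(-(1+\varepsilon)\Lambda(\alpha,\beta)T)$.*

*(c) Near each time $kT$, $\phi$ and $g$ are the value and gradient at $x$ of a smooth function $P_k$, with $mI\preceq\nabla^2P_k\preceq I/m$.*

*(d) $D(s,t)\ge m(\|x_t-x_s\|^2+\|g_t-g_s\|^2)$ and $\phi_t\ge m(\|x_t\|^2+\|g_t\|^2)$ for all $s,t$.*

*(e) For each $t$ there is a point $x_t'$ on the segment $[0,x_t]$ such that*

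$$\ell_s(y)\le\tfrac12\|y\|^2-m\phi_s\quad\text{for all }s\text{ and all }y\in[0,x_t'], \tag{4.3}$$

$$\tfrac12\|x_t'\|^2+\sqrt{2\phi_t}\,\|x_t-x_t'\|\le(1-m)\phi_t. \tag{4.4}$$

*Proof.* By compactness, it suffices to work in the limit $a\to0$, $(\alpha,\beta)/a\to(\bar\alpha,\bar\beta)$. Let $q$ attain the minimum in (2.2) for $(\bar\alpha,\bar\beta)$. Fix a small $\eta$, and then a junction of sufficiently small size. Constants below may depend on these choices, but not on $a$.

*Step 1: one cycle.* The cycle begins with the outgoing half of the junction, dilated in space by $1/\rho$. It ends with the incoming half. We connect them by a helix of slowly varying radius.

Let $\mathcal R=M^{-1/2}$. Choose a smooth function $r$ on $[q,1-\eta]$ such that:

- $0<r\le(1-2\eta)\mathcal R$;
- $r\ge(1-3\eta)\mathcal R$ outside a set of measure $\eta$;
- near $1-\eta$ and near $q$, $r$ equals the radius of the first and the last helix, respectively.

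Let $\bar c\in[1,1+\eta]$ be the mean of $\|\Gamma''\|^2$ over a period. Solve

$$\Phi'=-\bar\alpha-\bar\beta\,\bar c\,r(\Phi)^{-2},\qquad \Phi(0)=1-\eta,$$

until the time $\sigma_1$ at which $\Phi=q$. As $\eta\to0$, $\sigma_1$ tends to $\Theta(q)$, computed with $(\bar\alpha,\bar\beta)$, whatever the size of the junction.

The connecting curve is $r(\Phi(at))\Gamma(\theta_t)$, with $\dot\theta=1/r$, for $0\le t\le\sigma_1/a$. We prolong it at constant radius for a bounded time, so that its phase matches that of the incoming half modulo the period of $\Gamma$. The cycle then has a duration $T_0$ with $aT_0\to\sigma_1$.

Let $\zeta$ be the $\mathcal G$-component of this cycle. Extend it by constants, and translate it so that it vanishes for $t\ge T_0$. With $y$ the middle component of the junction, define

$$w^0_t=\big(\rho^{k-1}y_{t-kT_0},\ \rho^k\zeta_{t-kT_0}\big)_{k\in\mathbb Z}\ \in\ \bigoplus_{k\in\mathbb Z}(\mathbb R\oplus\mathcal G).$$

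Then $w^0_{t+T_0}=Sw^0_t$, where $S$ is $\rho$ times the shift. Around each time $kT_0$, this curve is an isometric copy of a dilated junction.

*Step 2: strictly increasing speed.* On $[0,T]$, set $w_t=w^0_{t+a^{3/2}t^2}$, where $T+a^{3/2}T^2=T_0$. The derivative of this time change is $1+O(\sqrt a)$, and $aT\to\sigma_1$.

Within the cycle, $\frac d{dt}\|\dot w^0\|^2\ge-Ca^3$. Therefore $\frac d{dt}\|\dot w\|^2\ge ca^{3/2}$ outside any fixed neighborhood of the endpoints. Define $x,g$ by (4.2). Since $x_t=w_{t+\beta}+O(a^2)$ in $\mathcal C^2$, we also have $\frac d{dt}\|\dot x\|^2>0$ there.

Near the endpoints, we use an exact solution. Solve (WIN) for the function $P$ of Lemma 4.3(iii), starting from the state of $X$ at a fixed time shortly before $0$. By Lemma 4.3(ii) and smooth dependence on parameters, its speed increases strictly until a restart at a time $o(1)$. After restarting from rest, its speed again increases strictly for a fixed time. Shift time so that the restart occurs at $0$. On both sides, the associated curve $w$ converges smoothly to $X$.

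Insert the incoming piece near $T$, and the image under $S^{-1}$ of the outgoing piece near $0$. Join them to the previous $w$ with fixed cutoffs, in intervals where the limiting kinetic energy has a positive derivative. Extend $x$ and $g$ by $x_{t+T}=Sx_t$ and $g_{t+T}=Sg_t$. They are continuous, and (a) holds.

*Step 3: function values.* From (4.2),

$$\langle g,\dot x\rangle=-\frac{1+\alpha\beta}2\frac d{dt}\|\dot w\|^2-\alpha\|\dot w\|^2-\beta\|\ddot w\|^2 .$$

On the connecting helix, $\|\dot w\|^2=1+o(1)$ and $\|\ddot w\|^2=\|\Gamma''\|^2/r^2+o(1)$. Averaging over the period of $\Gamma$ shows that the decrease of $\phi$ there follows that of $\Phi$, up to a uniform $o(1)$. The total decrease over a cycle thus tends to

$$\tfrac12+(1-\eta-q)+\eta\rho^2=(1-\rho^2)\big(\tfrac32-\eta\big).$$

Choose the constant of integration so that $\phi_T=\rho^2\phi_0$. Then $\phi_0\to\frac32-\eta$, and $\phi$ is uniformly close to its intended values on $[0,T]$. This gives (c) and the second inequality in (d). It also gives (b), provided $\eta$ was chosen small enough.

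*Step 4: convexity.* Each coordinate of $w$ varies only during an interval whose length is bounded independently of $a$. Let $t_2>2t_1$ exceed this bound. By self-similarity, we may take $s\in[0,T]$.

Along any sequence of parameters and times $s$, the restrictions of the path to $[s-t_2,s+t_2]$ have a subsequence that converges, up to isometries. The convergence is smooth on each side of a restart. The limit is either a piece of a possibly dilated junction, or a unit-speed helix of constant radius with constant $\phi\in[q,1-\eta]$.

Near a restart, the first inequality in (d) follows from (c). Elsewhere near the diagonal, it follows from the positivity of $\partial_t^2D$ in the limit. Away from the diagonal, it follows from the positivity of $D$ in the limit. Lemmas 4.1(ii) and 4.3(iv) thus give (d) for $|t-s|\le t_2$.

By the choice of $t_2$, the function $t\mapsto\ell_s(x_t)$ is constant for $t\ge s+t_2$, and also for $t\le s-t_2$. Its values at $s\pm t_2$ are uniformly negative, by the same two lemmas. Since $x_t\to0$ as $t\to\infty$, we obtain

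$$\ell_s(0)\le-m\phi_s,\qquad \ell_s(x_t)\le-m\phi_s\quad\text{for }|t-s|\ge t_2. \tag{4.5}$$

For these pairs, $D(s,t)\ge\phi_t+m\phi_s$. This proves (d), after decreasing $m$.

*Step 5: property (e).* Let $t\in[0,T]$. If $\|x_t\|^2\le\phi_t/8$, take $x_t'=0$. Since the junction is small, this covers all $t$ within a distance $c/a$ of the endpoints.

For the remaining $t$, the constant components of $w^0$ are as small as the junction, so

$$\|x_t\|\le(1-\eta)\mathcal R(\phi_t)=(1-\eta)\min\Big\{\sqrt{2\phi_t},\frac1{\sqrt{2\phi_t}}\Big\}. \tag{4.6}$$

Set $x_t'=\lambda_tx_t$, where $\lambda_t$ is the smallest positive root of

$$\tfrac12\lambda^2\|x_t\|^2=\phi_t-1+\lambda+\tfrac12\eta^2\phi_t .$$

The left-hand side is the larger one at $\lambda=0$ and the smaller one at $\lambda=1$, so $\lambda_t\in(0,1)$.

If $|s-t|\ge t_2$, then (4.3) follows from (4.5). Otherwise, $\ell_s(x_t)\le\phi_t$ and $\ell_s(0)=\phi_t-1+o(1)$. For $0\le\lambda\le\lambda_t$, this gives

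$$\ell_s(\lambda x_t)\le\phi_t-1+\lambda+o(1)\le\tfrac12\|\lambda x_t\|^2-\tfrac12\eta^2\phi_t+o(1),$$

which proves (4.3).

Finally, (4.6) gives $1-\lambda_t\ge\phi_t-\frac12\|x_t\|^2\ge\eta\phi_t$. It also bounds the left-hand side of (4.4) by

$$\phi_t+\tfrac12\eta^2\phi_t-\eta(1-\lambda_t)\le(1-\tfrac12\eta^2)\phi_t .\qquad∎$$

### 4.4 Recovering the objective function

The first step below is the usual interpolation of smooth convex functions [3, 17]. We add auxiliary points to it in order to obtain (2.1) with an almost optimal constant.

**Proposition 4.5.** *Let $\varepsilon,\mu\in(0,1)$ and $n\ge1$, and take a path from Proposition 4.4. On the span of its positions and gradients over $[0,nT]$, there is a $\mathcal C^\infty$ function $f$ satisfying (2.1), with*

$$f(x_t)=\phi_t,\qquad \nabla f(x_t)=g_t\qquad\text{for }0\le t\le nT .$$

*It is a quadratic form near its minimizer $0$, and its Hessian has positive lower and upper bounds that depend only on $\varepsilon$ and $\mu$. Its restarted trajectory from $x_0$ coincides with $x$ on $[0,nT]$, and $f(x_{nT})=\rho^{2n}f(x_0)$.*

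*Proof. Step 1: a $\mathcal C^{1,1}$ function.* Let $\nu>0$ be small in terms of $m$ and $\mu$. Put

$$\hat g_t=g_t-\nu x_t,\qquad p_t=x_t-\nu\hat g_t,\qquad \psi_t=\phi_t-\tfrac\nu2\|x_t\|^2-\tfrac\nu2\|\hat g_t\|^2>0 .$$

Let $A$ be the closure of the union of the segments $[0,x_t']$ and a small ball centered at $0$. Let $\mathcal P$ be the compact set formed by the points $(p_t,\psi_t)$ and the points $(y,\frac{1+\nu}2\|y\|^2)$ with $y\in A$. Denote its lower convex envelope by $h$.

The affine function $\hat\ell_s(y)=\psi_s+\langle\hat g_s,y-p_s\rangle$ lies below $\mathcal P$. Indeed, (d) gives

$$\psi_t-\hat\ell_s(p_t)=D(s,t)-\tfrac\nu2\|x_t-x_s\|^2-\tfrac\nu2\|\hat g_t-\hat g_s\|^2\ge0 .$$

Also, $\hat\ell_s(y)\le\ell_s(y)+\frac\nu2\|y\|^2+C\nu\phi_s$, with $C$ depending only on $m$. So (4.3) covers the segments and shows that $\hat\ell_s(0)<0$. The ball is covered if its radius is small enough.

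It follows that $h(p_s)=\psi_s$ and $\hat g_s\in\partial h(p_s)$. Define

$$f_0(x)=\min_y\Big\{h(y)+\frac1{2\nu}\|x-y\|^2\Big\},\qquad f_1=f_0+\frac\nu2\|\cdot\|^2 .$$

The function $f_1$ has the required values and gradients. It is $\nu$-strongly convex, and its gradient is $(\nu+1/\nu)$-Lipschitz. Near $0$ we have $h=\frac{1+\nu}2\|\cdot\|^2$, so $f_1$ is a quadratic form there.

*Step 2: the Polyak-Łojasiewicz inequality.* Given $x$, let $y$ be the minimizer above and let $v=\nabla f_0(x)\in\partial h(y)$. The point $(y,h(y))$ is a convex combination of points $(p,\psi)$ that maximize $\langle v,p\rangle-\psi$ over $\mathcal P$. We claim that each of them satisfies $2\psi\le\|v\|^2$.

For an auxiliary point $p\in A$, comparison with $\lambda p$, as $\lambda\uparrow1$, gives $\|v\|\ge(1+\nu)\|p\|$, which suffices. For $p=p_t$, comparison with $x_t'$ gives

$$\|v\|\,\|p_t-x_t'\|\ge\psi_t-\tfrac{1+\nu}2\|x_t'\|^2>\sqrt{2\phi_t}\,\|p_t-x_t'\| .$$

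The strict inequality follows from (4.4), whose margin $m\phi_t$ absorbs the errors of order $\nu\phi_t$. This proves the claim.

Therefore $2f_0(x)=2h(y)+\nu\|v\|^2\le(1+\nu)\|v\|^2$. As in Lemma 3.1, this implies $\|x\|^2\le2(1+\nu)f_0(x)$. Since $\|\nabla f_1\|\ge\|\nabla f_0\|$, the function $f_1$ satisfies (2.1) with a constant $1-O(\nu)>\mu$.

*Step 3: a smooth function near the trajectory.* By (a) and (d), $\phi$ is strictly decreasing. Hence $\Sigma=x([0,nT])$ is a simple arc that avoids $0$.

Between restarts, put $e=\dot x/\|\dot x\|$ and $d=\dot g/\|\dot x\|$. Letting $t\to s$ in (d) gives $\langle d,e\rangle\ge2m(1+\|d\|^2)$. The symmetric matrix

$$H=I-e\otimes e+\frac{d\otimes d}{\langle d,e\rangle}$$

satisfies $H\dot x=\dot g$, and its spectrum lies in a compact subset of $(0,\infty)$ that depends only on $m$. Taking convex combinations, we arrange that $H=\nabla^2P_k(x)$ near each restart, without losing these properties.

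Near $x_{kT}$, use the function $P_k$. Near any other point of $\Sigma$, use

$$y\mapsto\ell_t(y)+\tfrac12\langle H_t(y-x_t),y-x_t\rangle,$$

where $x_t$ is the point of the arc nearest to $y$. Because $H\dot x=\dot g$, all these functions have value $\phi$, gradient $g$ and Hessian $H$ on $\Sigma$. A partition of unity combines them into a smooth function $G$, defined near $\Sigma$, with the same property.

*Step 4: gluing.* Let $\varrho$ be a regularized distance to $\Sigma$ [15, Chapter VI, Theorem 2]. It is smooth off $\Sigma$ and comparable to the distance, with $\nabla\varrho=O(1)$ and $\nabla^2\varrho=O(1/\varrho)$. Near $\Sigma$, we have $G-f_1=O(\varrho^2)$ and $\nabla(G-f_1)=O(\varrho)$.

Take a smooth cutoff $\chi_0$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Set $\chi=\chi_0(N^{-1}\ln\varrho)$ and $f_2=\chi G+(1-\chi)f_1$. Almost everywhere,

$$\nabla^2f_2=\chi\nabla^2G+(1-\chi)\nabla^2f_1+O(1/N).$$

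For large $N$, the function $f_2$ has the required Hessian bounds, is smooth near $\Sigma\cup\{0\}$, and is as close to $f_1$ in $\mathcal C^1$ as we wish.

Finally, mollify $f_2$ with an even kernel. Restore $f_2$ near $\Sigma\cup\{0\}$ by a fixed cutoff, supported where $f_2$ is smooth. On that support the mollifications converge in $\mathcal C^2$, so the Hessian bounds change arbitrarily little.

The resulting function $f$ equals $f_1$ on a ball around $0$ that can be fixed in advance. Outside that ball, $\|\nabla f_1\|$ is bounded below, and the values and gradients of $f$ and $f_1$ are uniformly close. Hence $f$ satisfies (2.1) with constant $\mu$. The last assertion follows from (a), (b) and uniqueness of solutions. ∎
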